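# A Coin-Toss Proof that Symmetric Losses Tolerate Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training labels are often wrong, and most loss functions let such errors move the minimizer of risk. Ghosh, Manwani and Sastry proved that a loss whose values on the two labels have a constant sum tolerates uniform label noise, and tolerates non-uniform noise when the minimum noise-free risk is zero. We prove both statements with one argument that needs no algebra. Flipping a label with probability $\eta$ is the same as replacing it by a fair coin with probability $2\eta$, and a fair coin costs every classifier the same. The argument shows that the noisy and noise-free problems have exactly the same minimizers. We also use it to correct the accompanying claim about steep sigmoid, ramp and probit losses.

## 1. Introduction

Labels supplied by people, or collected automatically, contain mistakes. A learner that sees only these labels must still produce a classifier that does well on correctly labelled data. When the learner works by risk minimization, its success depends on the loss function. The usual convex losses can fail even when all labels are flipped at the same rate [1, 2], whereas the $0$–$1$ loss does not [2].

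Ghosh, Manwani and Sastry [3] found the property responsible. Their main result, Theorem 1 of [3], concerns losses for which $L(f(\mathbf x),1)+L(f(\mathbf x),-1)$ is constant. Such a loss tolerates uniform noise of any rate below $1/2$. If some classifier has zero noise-free risk, the rate may also vary with the feature vector.

This paper gives a simpler proof of that theorem. We generate the noise in such a way that each example either keeps its label or is ignored by the loss. It then remains to note that ignoring examples at random changes nothing, and that a perfect classifier stays perfect whichever examples are ignored.

Section 2 reviews the existing proofs and states our contribution. Section 3 fixes the notation. Section 4 contains the proof and its consequences, and Section 5 concludes.

## 2. Prior Work

Two lines of work bear on our proof. One calculates the noisy risk, and the other describes the noise as a mixture.

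### 2.1 Approaches Based on Expanding the Risk

Manwani and Sastry [2] proved the theorem for the $0$–$1$ loss. The general proof in [3] treats the two noise models separately. For each, it expands the noisy risk, eliminates the loss on the wrong label by symmetry, collects terms, and subtracts the risks of two classifiers. Ghosh, Kumar and Sastry [4] follow the same steps for several classes.

Menon, van Rooyen and Natarajan [5] isolate the resulting identity as a reweighting of instances and derive regret bounds from it. Van Rooyen, Menon and Williamson [6] show that symmetry is also necessary for a strong form of robustness. Patrini et al. [7] study noise through the even and odd parts of a loss.

### 2.2 Approaches Based on Mixtures

It is a standard fact of information theory that a binary symmetric channel can be simulated by an erasure channel followed by a fair guess. Lemire Paquin, Chaib-Draa and Giguère [8, Appendix A] describe uniform noise as resampling labels uniformly at a constant rate, and arrive at the symmetry condition from that description. This is the closest precedent, and the uniform half of our proof rests on the same idea. Olmin and Lindsten [9] write the noisy class probabilities as an input-dependent mixture of the clean and uniform ones, in order to study decision boundaries and calibration.

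Thus neither the theorem nor the mixture is new. Our contribution is to treat erasure as an event that may depend on the example, and to read both halves of the theorem off that event. We have not seen the non-uniform half proved in this way. The earlier proofs are already short, so the saving is modest in length: one observation replaces both calculations.

## 3. Problem Statement

### 3.1 Risk Minimization

Let $(\mathbf x,y)$ have distribution $\mathcal D$ on $\mathcal X\times\{1,-1\}$. Let $\mathcal F$ be an arbitrary family of classifiers $f:\mathcal X\to\mathbb R$, where $f$ predicts $\operatorname{sign} f(\mathbf x)$. A loss is a function $L:\mathbb R\times\{1,-1\}\to[0,\infty)$. All functions are assumed measurable. The risk of $f$ is
$$R_L(f)=E[L(f(\mathbf x),y)],$$
and $f^*$ denotes a minimizer of $R_L$ over $\mathcal F$. We call $L$ *symmetric* if there is a constant $K>0$ with
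$$L(f(\mathbf x),1)+L(f(\mathbf x),-1)=K\qquad\text{for all }\mathbf x\in\mathcal X,\ f\in\mathcal F. \tag{1}$$
Both terms then lie in $[0,K]$, so all the risks below are finite.

### 3.2 Noise Tolerance

Given $(\mathbf x,y)$, the noisy label $\hat y$ equals $-y$ with probability $\eta_{\mathbf x}$ and equals $y$ otherwise. The noise is *uniform* if $\eta_{\mathbf x}$ is constant, and *non-uniform* in general. The noisy risk is
$$R_L^\eta(f)=E[L(f(\mathbf x),\hat y)],$$
and $f^*_\eta$ denotes a minimizer of it over $\mathcal F$.

**Definition 1** ([2, 3]). The loss $L$ is *noise tolerant* if
$$P[\operatorname{sign} f^*(\mathbf x)=y]=P[\operatorname{sign} f^*_\eta(\mathbf x)=y].$$

When there are several minimizers, ties must be broken by the same rule in both problems. Otherwise a constant loss could violate the definition with no noise at all. We prove that the two *sets* of minimizers are equal, which gives $f^*_\eta=f^*$ under every such rule.

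## 4. Sufficient Conditions for Noise Tolerance

The following is Theorem 1 of [3], with its conclusion stated as an equality of sets.

**Theorem 1.** *Let $L$ be symmetric and let $\eta_{\mathbf x}<1/2$ for all $\mathbf x$. Suppose that the noise is uniform, or that $R_L(f^*)=0$. Then $R_L^\eta$ and $R_L$ have the same minimizers over $\mathcal F$. In particular, $L$ is noise tolerant.*

**Proof.** Erase the label with probability $2\eta_{\mathbf x}$, and replace an erased label by an independent toss of a fair coin. The result is wrong with probability $\eta_{\mathbf x}$, so we may take it as $\hat y$. Let $A$ be the event that the label is not erased. By (1), every classifier has expected loss $K/2$ against a fair coin. Hence
$$R_L^\eta(f)=W(f)+\tfrac K2\,P(A^c),\qquad\text{where } W(f)=E[L(f(\mathbf x),y)\,\mathbf 1_A], \tag{2}$$
and minimizing $R^\eta_L$ is the same as minimizing $W$.

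- **Uniform Noise:** The event $A$ has positive probability and is independent of $(\mathbf x,y)$. So $W$ is a positive multiple of $R_L$.

- **Non-uniform Noise:** Given any $(\mathbf x,y)$, the event $A$ has positive probability. So $L(f(\mathbf x),y)$ vanishes almost surely on $A$ if and only if it vanishes almost surely. Thus the nonnegative functions $W$ and $R_L$ have the same zeros. Since $f^*$ is a zero, these zeros are the minimizers of both. ∎

**Remark 1.** Since $P(A\mid\mathbf x,y)=1-2\eta_{\mathbf x}$, equation (2) agrees with the identity calculated in [3]. For non-uniform noise, the proof there concludes that $f^*$ is one of the noisy minimizers. The other noisy minimizers are controlled by a separate estimate, which needs $\eta_{\max}=\sup_{\mathbf x}\eta_{\mathbf x}<1/2$. The proof above covers all minimizers at once and allows $\eta_{\max}=1/2$.

**Remark 2.** That estimate also follows from (2). If $\eta_{\max}<1/2$, then, whatever the value of $R_L(f^*)$,
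$$(1-2\eta_{\max})R_L(f^*_\eta)\le W(f^*_\eta)\le W(f^*)\le R_L(f^*).$$

**Remark 3.** Suppose there are $k$ classes, the $k$ losses sum to $K$, and each wrong label has probability $\eta_{\mathbf x}/(k-1)$, with $\eta_{\mathbf x}<(k-1)/k$. Erase with probability $k\eta_{\mathbf x}/(k-1)$ and replace the coin by a fair $k$-sided die. With $K/k$ in place of $K/2$, the same proof gives the tolerance statements in Theorems 1 and 2 of [4].

The next two subsections apply the same idea to the secondary results of [3]. Theorem 1 does not depend on them.

### 4.1 Sigmoid, Ramp and Probit Loss

These losses have the form $L(t,y)=\varphi(\beta yt)$ with $\beta>0$, where $\varphi(z)$ is, respectively,
$$\frac1{1+e^{z}},\qquad (1-z)_+-(-1-z)_+,\qquad 1-\Phi(z).$$
Here $\Phi$ is the standard normal distribution function. Each $\varphi$ is continuous and nonincreasing, is positive at $0$, and tends to $0$ at $+\infty$. Also $\varphi(z)+\varphi(-z)$ is constant, so Theorem 1 gives tolerance to uniform noise.

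Write $\operatorname{err}(f)=P[yf(\mathbf x)\le0]$. Theorems 2, 4 and 6 of [3] assert that, for separable classes, these losses tolerate non-uniform noise for all large $\beta$. The threshold on $\beta$ obtained there depends on the competing classifier, and for a general family $\mathcal F$ the assertion is false.

**Example.** Let $x$ be uniform on $[-1,1]$, let $y=\operatorname{sign}x$, and let $\mathcal F=\{f_t(x)=x-t:\ |t|\le1\}$. Then $\operatorname{err}(f_t)=|t|/2$. Let $\eta_x=1/4$ for $x>0$ and $\eta_x=0$ otherwise. Fix any of the three losses and any $\beta>1$. The positive class contributes
$$G(t)=\frac12\int_{-t}^{1-t}\varphi(\beta v)\,dv$$
to the risk, and
$$R_L(f_t)=G(t)+G(-t),\qquad W(f_t)=\tfrac12G(t)+G(-t).$$
The function $\psi=-\varphi'$ is even and nonincreasing in $|z|$. So for $t>0$,
$$2\,\frac{d}{dt}R_L(f_t)=\int_{-\beta t}^{\beta t}\psi(z)\,dz-\int_{\beta-\beta t}^{\beta+\beta t}\psi(z)\,dz\ \ge\ 0 .$$
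The inequality is strict for small $t$, because $\psi$ is continuous at $0$ and at $\beta$, and $\psi(\beta)<\psi(0)$. As $R_L(f_t)$ is even in $t$, the only noise-free minimizer is $f_0$, which has zero error.

On the other hand, the derivative of $W(f_t)$ at $t=0$ is $-\tfrac14(\varphi(0)-\varphi(\beta))<0$. Noisy minimizers exist by compactness, and each of them therefore has $t\ne0$ and positive error. Tolerance fails for every $\beta>1$.

The following weaker statement does hold.

**Theorem 2.** *Let $L$ be one of the three losses, let $\eta_{\mathbf x}<1/2$ for all $\mathbf x$, and suppose some $g\in\mathcal F$ has $\operatorname{err}(g)=0$. For each $\epsilon>0$ there is a $\beta_M<\infty$ such that, for all $\beta\ge\beta_M$, every minimizer $f$ of $R^\eta_L$ or of $R_L$ has $\operatorname{err}(f)<\epsilon$.*

**Proof.** It suffices to treat $R_L^\eta$, since $R_L$ is the case $\eta\equiv0$. Choose $\delta>0$ with $P[1-2\eta_{\mathbf x}<\delta]\le\epsilon/2$. By (2), a noisy minimizer $f$ minimizes $W$. Hence
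$$\varphi(0)\,\delta\left(\operatorname{err}(f)-\frac\epsilon2\right)\le\varphi(0)\,P[\{yf(\mathbf x)\le0\}\cap A]\le W(f)\le W(g)\le E[\varphi(\beta y g(\mathbf x))].$$
The last term does not involve $f$, and it tends to $0$ as $\beta\to\infty$ by bounded convergence. Choose $\beta_M$ so that it is less than $\varphi(0)\delta\epsilon/2$ for all $\beta\ge\beta_M$. ∎

If $\operatorname{err}$ takes no value in some interval $(0,\epsilon)$ on $\mathcal F$, Theorem 2 gives exact tolerance for large $\beta$. This happens, for instance, when $\mathcal F$ is finite or $\mathcal D$ has finite support. For halfspaces under structured distributions, Diakonikolas et al. [10] prove quantitative guarantees for steep surrogates of this kind.

### 4.2 Class-conditional Noise

Now let the flip probability be $\eta_1$ when $y=1$ and $\eta_2$ when $y=-1$. The next statement is Theorem 7 of [3], with the loss multiplied by a positive constant. For the $0$–$1$ loss it is due to Natarajan et al. [11].

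**Theorem 3.** *Let $L$ be symmetric and $\eta_1+\eta_2<1$. Put $c_\pm=1\pm(\eta_1-\eta_2)$ and $l(t,\pm1)=c_\pm L(t,\pm1)$. Then $R_l^\eta$ and $R_L$ have the same minimizers over $\mathcal F$.*

**Proof.** Given $(\mathbf x,y)$, the expected value of $l(f(\mathbf x),\hat y)$ is $aL(f(\mathbf x),y)+bL(f(\mathbf x),-y)$, where
$$(a,b)=\begin{cases}\big((1-\eta_1)c_+,\ \eta_1c_-\big)&\text{if } y=1,\\ \big((1-\eta_2)c_-,\ \eta_2c_+\big)&\text{if } y=-1.\end{cases}$$
Weight $b$ on each of the two labels acts as a fair coin and costs every classifier $bK$. The weight left on the true label is $a-b=1-\eta_1-\eta_2$ in both classes. So $R_l^\eta$ is a positive multiple of $R_L$ plus a constant. ∎

## 5. Conclusions and Future Work

For a symmetric loss, flipping labels at rate $\eta_{\mathbf x}$ has the same effect on risk minimization as discarding examples at rate $2\eta_{\mathbf x}$. Both parts of the theorem of Ghosh, Manwani and Sastry follow directly, for every family of classifiers. The same idea recovers their approximate bound and their class-conditional result, and yields a correct form of their claim about steep losses.

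All of our results concern the true risk. The erasure construction also applies to a finite sample, where the erased examples contribute a constant plus a sum with independent random signs. It may therefore simplify the analysis of empirical risk minimization under non-uniform noise.
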